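\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\makeatletter
\@namedef{subjclassname@2020}{\textup{2020} Mathematics Subject Classification}
\makeatother

\title[A short proof of concentration for CBO]{A short proof of concentration for CBO methods\\ with stochastic rate of information}
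\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Consensus-Based Optimization, McKean--Vlasov equations, rate of information, exponential concentration}
\subjclass[2020]{60H10, 60K35, 90C56, 93A16}

\begin{document}

\begin{abstract}
Almi, Baldi, Morandotti, and Solombrino proved that a Consensus-Based Optimization (CBO) model in which every agent carries its own evolving rate of information concentrates around the target minimizer. We give a short, self-contained proof of their theorem. It consists of two pointwise inequalities for the generator, the integrated equation for the rate of information, and a continuity argument. No auxiliary system and no stability estimate are needed. The proof also yields an exponential rate, and it shows that the population may start with no information at all.
\end{abstract}

\maketitle

\section{Introduction}

Consensus-Based Optimization (CBO) searches for the global minimizer of an energy $\cE\colon\R^d\to\R$ by means of a swarm of agents. Each agent drifts towards the barycenter of the swarm weighted by $\ee^{-n\cE}$, and is shaken by a noise proportional to its distance from that point. The method was introduced in~\cite{Pinnau} and analyzed in~\cite{CCTT}. Fornasier, Klock, and Riedl~\cite{FKR} proved that, for large $n$, its mean-field dynamics reaches any prescribed neighborhood of the minimizer, provided the latter lies in the support of the initial law.

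Almi, Baldi, Morandotti, and Solombrino~\cite{ABMS} extended this result to agents that are only partially informed. Their model is the McKean--Vlasov system
\begin{equation}\label{e:system}
\begin{dcases}
\de X_t=(w_t-X_t)\,\de t+\varsigma\|w_t-X_t\|\,\de B_t\,,\\
\de\Lambda_t=\cT_{\Sigma_t}(X_t,\Lambda_t)\,\de t\,,\\
w_t=\Lambda_t f_n(\rho_t)+(1-\Lambda_t)\,\E(X_t)\,,\\
\Sigma_t=\Law(X_t,\Lambda_t),\qquad \rho_t=\Law(X_t),
\end{dcases}
\end{equation}
with $\varsigma>0$ and an initial datum $(\widehat X_0,\widehat\Lambda_0)$ independent of $n$. Here $f_n$ is an abstract substitute for the weighted barycenter, and the \emph{rate of information} $\Lambda_t\in[0,1]$ decides how much an agent trusts $f_n(\rho_t)$ rather than the mean of the crowd. The minimizer is placed at the origin. Write $(X^n,\Lambda^n)$ for the solution. The main result of their paper, \cite[Theorem~4.5]{ABMS}, is the following.\footnote{We use the numbering of the version of July 2025. In a later revision the main result is Theorem~4.6 and the minimizer is an arbitrary point; see Remark~\ref{r:translation}.} Assume conditions $(f1)$--$(f3)$ and $(T1)$--$(T3)$ recalled in Section~\ref{s:setting}, together with $\varsigma^2d<2$, $\widehat X_0\in L^4$, $\E(\widehat\Lambda_0)>0$, and $\mathbb P(\|\widehat X_0\|<r)>0$ for all $r>0$. Then for every $\eps>0$ there are $T_\eps>0$ and $n_\eps\in\N$ such that
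\begin{equation}\label{e:goal}
\E(\|X^n_{T_\eps}\|^2)\le\eps\qquad\text{for every }n\ge n_\eps\,.
\end{equation}

The proof in~\cite{ABMS}, the only one we are aware of, goes through an auxiliary system in which $f_n$ is replaced by $0$. One studies its long-time behaviour, keeping $\E(\Lambda_t)$ away from zero by a barrier argument (Theorems~4.1 and~4.2 there). One then establishes moment bounds uniform in $n$ (Proposition~3.7) and a lower bound on $\rho_t(B_r)$, the latter by a case analysis (Lemma~4.3 and Proposition~4.4). Finally, the two systems are compared through a stability estimate for the pair $(X,\Lambda)$.

The purpose of this note is twofold.
\begin{itemize}
\item[$(i)$] We prove~\eqref{e:goal} by a short argument that involves system~\eqref{e:system} alone and uses none of the results of~\cite{ABMS}.
\item[$(ii)$] With no extra work, Theorem~\ref{t:main} gives an exponential rate, so that $T_\eps$ is of order $\log(1/\eps)$. It requires neither $\E(\widehat\Lambda_0)>0$ nor the growth condition $(f2)$, and $\widehat X_0\in L^2$ suffices.
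\end{itemize}

The argument runs as follows. As long as $f_n(\rho_t)$ is small, the point $w_t$ stays in a fixed ball. This bounds the second moment from above and the mass near the origin from below, and by $(f3)$ these two bounds keep $f_n(\rho_t)$ small. Meanwhile information is produced at a rate $c>0$ and lost at a rate at most $L\Lambda_t$. Since $\Lambda_t$ cannot exceed $1$,
\begin{equation*}
1\ge ct-L\int_0^t\E(\Lambda_s)\,\de s\,.
\end{equation*}
The integral therefore grows linearly. It is precisely the exponent with which $\E(X_t)$ forgets its initial value, so $w_t$ becomes small, and $X_t$ follows.

Several ingredients are borrowed. The scheme that combines the second moment, a compactly supported test function, and a first exit time is due to~\cite{FKR}. The equation for $\E(X_t)$, and the compactness argument that produces $c$, are adapted from~\cite{ABMS}. Polynomial test functions, different from ours, were used for CBO in~\cite{FRRS,FS}. Our contribution is to close the scheme of~\cite{FKR} directly on~\eqref{e:system} by means of the inequality displayed above. We also observe that, for the test function $(1-\|x\|^2/r^2)_+^3$, completing one square replaces the splitting into regions found in~\cite{ABMS,FKR,FRRS}.

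\medskip
\noindent{\bf Outlook.} Two questions are not addressed here.
\begin{itemize}
\item For classical CBO the condition on the support of the initial law can be relaxed by positivity results~\cite{FS2,Sun}. It would be of interest to have analogous results for~\eqref{e:system}.
\item Our estimate holds on a time interval fixed before $n$ is chosen. Bounds uniform in time would presumably need more structure on $f_n$.
\end{itemize}

\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $B_r$ for the open ball of radius $r$ about $0\in\R^d$. The state space $Z\coloneqq\R^d\times[0,1]$ carries the distance $\|x-x'\|+|\lambda-\lambda'|$. The symbol $\cP_p$ stands for probability measures with finite $p$-th moment, $m_p(\mu)\coloneqq(\int\|x\|^p\,\de\mu)^{1/p}$, and $W_1$ is the $1$-Wasserstein distance. For every $R>0$ the set
\begin{equation*}
\cK_R\coloneqq\Big\{\Psi\in\cP_1(Z):\ \int_Z\|x\|^2\,\de\Psi(x,\lambda)\le R^2\Big\}
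\end{equation*}
is $W_1$-compact. Indeed it is closed, it is tight, and it has uniformly integrable first moments; see~\cite[Proposition~7.1.5]{AGS}.

\subsection{Assumptions and solutions}\label{s:setting}
The data are maps $f_n\colon\cP_1(\R^d)\to\R^d$ for $n\in\N$, and $\cT_\Psi\colon Z\to\R$ for $\Psi\in\cP_1(Z)$. We use four of the assumptions of~\cite{ABMS}, and keep their labels.
\begin{itemize}
\item[$(f1)$] For all $n$ and $R$, the map $f_n$ is $W_1$-Lipschitz on $\{\mu:m_1(\mu)\le R\}$.
\item[$(f3)$] For all $R>0$ and $\ell\colon(0,+\infty)\to(0,1)$, we have $f_n\to0$ uniformly on
\begin{equation*}
E_{\ell,R}\coloneqq\{\mu\in\cP_2(\R^d):\ m_2(\mu)\le R,\ \mu(B_r)\ge\ell(r)\text{ for all }r>0\}.
\end{equation*}
\item[$(T1)$] For some $L>0$ and all values of the arguments,
\begin{equation*}
|\cT_\Psi(x,\lambda)-\cT_{\Psi'}(x',\lambda')|\le L\big(\|x-x'\|+|\lambda-\lambda'|+W_1(\Psi,\Psi')\big).
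\end{equation*}
\item[$(T3)$] $\cT_\Psi(x,0)>0$ for all $\Psi$ and $x$.
\end{itemize}

Let $B$ be a $d$-dimensional Brownian motion on a filtered probability space $(\Omega,\sF,(\sF_t)_t,\mathbb P)$, and let $(\widehat X_0,\widehat\Lambda_0)$ be $\sF_0$-measurable, with values in $Z$ and $\widehat X_0\in L^2$. As in~\cite{ABMS}, a \emph{solution} is a continuous adapted $Z$-valued process that starts from this datum, satisfies~\eqref{e:system}, and has $t\mapsto m_1(\rho_t)$ locally bounded.

\begin{remark}
The remaining assumptions of~\cite{ABMS} are $(f2)$, that is, $\|f_n(\mu)\|\le M(1+m_1(\mu))$ with $M$ independent of $n$, and $(T2)$, that is, $\lambda+\theta\cT_\Psi(x,\lambda)\in[0,1]$ for some fixed $\theta>0$. With these added, there is exactly one solution for each $n$ by~\cite[Theorem~3.3]{ABMS}. We do not rely on this fact, since our estimates hold for every solution.
\end{remark}

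We record the form of It\^o's formula that we need. For $w\in\R^d$ set
\begin{equation*}
\cL_w\psi(x)\coloneqq\nabla\psi(x)\cdot(w-x)+\frac{\varsigma^2}{2}\|w-x\|^2\Delta\psi(x).
\end{equation*}
Fix $n$ and a solution. By $(f1)$, on each interval $[0,T]$ the process $w_t$ is bounded by a constant. The coefficients of the equation for $X$ thus grow linearly, and the standard estimate based on the Burkholder--Davis--Gundy and Gr\"onwall inequalities gives $\E(\sup_{t\le T}\|X_t\|^2)<+\infty$. This bound may depend on $n$, and serves only two qualitative purposes. First, $t\mapsto\rho_t$ is $W_1$-continuous by dominated convergence, and hence $t\mapsto f_n(\rho_t)$ is continuous. Second, for $\psi\in C^2(\R^d)$ with bounded Hessian,
\begin{equation}\label{e:ito}
\frac{\de}{\de t}\E\big(\psi(X_t)\big)=\E\big(\cL_{w_t}\psi(X_t)\big).
\end{equation}
Indeed, the stochastic integral in It\^o's formula has an integrand of size $O(1+\|X_t\|^2)$, so it is a martingale, again by the Burkholder--Davis--Gundy inequality.

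\section{Long-time behaviour and concentration}

In this section we assume $(f1)$, $(f3)$, $(T1)$, $(T3)$, and $0<\varsigma^2d<2$. We set
\begin{equation*}
a\coloneqq1-\frac{\varsigma^2d}{2}\in(0,1),\qquad
\phi_r(x)\coloneqq\Big(1-\frac{\|x\|^2}{r^2}\Big)_+^3\quad\text{for }r>0 .
\end{equation*}
Note that $\phi_r\in C^2_c(\R^d)$, that $0<\phi_r\le1$ in $B_r$, and that $\phi_r=0$ elsewhere.

\subsection{Estimates while $f_n$ is small}
We begin with two pointwise inequalities.

\begin{lemma}\label{l:pointwise}
For every $K,r>0$ there is $q=q(K,r)>0$, depending also on $\varsigma$ and $d$, such that for all $x\in\R^d$ and $\|w\|\le K$
\begin{equation}\label{e:pointwise}
\cL_w\|x\|^2\le-a\|x\|^2+\frac{\|w\|^2}{a}
\qquad\text{and}\qquad
\cL_w\phi_r(x)\ge-q\,\phi_r(x).
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa\coloneqq\varsigma^2d$. By Young's inequality,
\begin{equation*}
\cL_w\|x\|^2=-2a\|x\|^2+2(1-\kappa)\,x\cdot w+\kappa\|w\|^2\le-a\|x\|^2+\frac{(1-\kappa)^2+\kappa a}{a}\|w\|^2 .
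\end{equation*}
The first inequality follows, because $(1-\kappa)^2+\kappa a=1-\kappa a\le1$.

In the second inequality both sides vanish outside $B_r$. For $x\in B_r$ put $u\coloneqq1-\|x\|^2/r^2$ and $v\coloneqq w-x$, so that $\nabla\phi_r=-6u^2x/r^2$ and $\Delta\phi_r=6u(4-(d+4)u)/r^2$. With $b\coloneqq2r+(d+4)\varsigma^2(K+r)$, the bounds $\|x\|\le r$ and $\|v\|\le K+r$ give
\begin{align*}
\cL_w\phi_r(x)&=\frac{3u}{r^2}\Big(4\varsigma^2\|v\|^2-u\big(2x\cdot v+(d+4)\varsigma^2\|v\|^2\big)\Big)\\
&\ge\frac{3u}{r^2}\big(4\varsigma^2\|v\|^2-bu\|v\|\big)\ge-\frac{3b^2}{16\varsigma^2r^2}\,u^3 ,
\end{align*}
where in the last step we completed the square in $\|v\|$.
\end{proof}

The constants
\begin{equation*}
V_0\coloneqq\E(\|\widehat X_0\|^2),\qquad K\coloneqq1+\sqrt{V_0}\,,\qquad R\coloneqq\big(V_0+K^2/a^2\big)^{1/2}
\end{equation*}
are fixed from now on. The next proposition contains all the estimates on the dynamics.

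\begin{proposition}\label{p:small}
There are $C\ge0$ and $\gamma>0$, depending only on $\varsigma$, $d$, $\cT$, and $V_0$, with the following property. Let $n\in\N$, $\delta\in(0,1]$, and $\tau\ge0$, and let $(X,\Lambda)$ be a solution to~\eqref{e:system} with $\|f_n(\rho_s)\|\le\delta$ for all $s\in[0,\tau)$. Then, for all $t\in[0,\tau]$ and $r>0$,
\begin{gather}
m_2(\rho_t)\le R,\qquad\rho_t(B_r)\ge\ee^{-q(K,r)t}\,\E(\phi_r(\widehat X_0)),\label{e:trap}\\
\E(\|X_t\|^2)\le C\ee^{-\gamma t}+2\delta^2/a^2 .\label{e:decay}
\end{gather}
\end{proposition}

\begin{proof}
Let $A_t\coloneqq\int_0^t\E(\Lambda_s)\,\de s$. Averaging the equation for $X$ gives $\frac{\de}{\de t}\E(X_t)=\E(\Lambda_t)\big(f_n(\rho_t)-\E(X_t)\big)$, that is,
\begin{equation*}
\E(X_t)=\ee^{-A_t}\,\E(\widehat X_0)+\int_0^tA'_s\,\ee^{A_s-A_t}f_n(\rho_s)\,\de s\,.
\end{equation*}
The weight in the integral is nonnegative and has total mass $1-\ee^{-A_t}\le1$. As $w_t$ is a convex combination of $f_n(\rho_t)$ and $\E(X_t)$, we obtain
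\begin{equation}\label{e:w}
\|w_t\|\le\delta+\sqrt{V_0}\,\ee^{-A_t}\le K\qquad\text{for }t\in[0,\tau).
\end{equation}
We may therefore insert~\eqref{e:pointwise} into~\eqref{e:ito} and integrate. For $t\in[0,\tau]$ this gives
\begin{equation}\label{e:V}
\E(\|X_t\|^2)\le\ee^{-at}V_0+\frac1a\int_0^t\ee^{-a(t-s)}\,\E(\|w_s\|^2)\,\de s\le R^2
\end{equation}
and $\rho_t(B_r)\ge\E(\phi_r(X_t))\ge\ee^{-q(K,r)t}\,\E(\phi_r(\widehat X_0))$. This proves~\eqref{e:trap}.

We now bound $A_t$ from below. The function $G(\Psi)\coloneqq\int_Z\cT_\Psi(x,0)\,\de\Psi(x,\lambda)$ is positive by $(T3)$, and $2L$-Lipschitz for $W_1$ by $(T1)$. It thus has a minimum $c>0$ on the compact set $\cK_R$, which contains $\Sigma_t$ for $t\le\tau$ by~\eqref{e:V}. Moreover $\cT_\Psi(x,\lambda)\ge\cT_\Psi(x,0)-L\lambda$ by $(T1)$. Hence, for $t\in[0,\tau]$,
\begin{equation*}
1\ge\E(\Lambda_t-\widehat\Lambda_0)=\int_0^t\E\big(\cT_{\Sigma_s}(X_s,\Lambda_s)\big)\,\de s\ge\int_0^t\big(G(\Sigma_s)-L\,\E(\Lambda_s)\big)\,\de s\ge ct-LA_t\,.
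\end{equation*}
So $A_t\ge(ct-1)/L$. With $\gamma\coloneqq\min\{a/2,\,2c/L\}$, inequality~\eqref{e:w} yields $\|w_s\|^2\le2\delta^2+2V_0\ee^{2/L}\ee^{-\gamma s}$ for $s<\tau$. We insert this into~\eqref{e:V} and use $\int_0^t\ee^{-a(t-s)}\ee^{-\gamma s}\,\de s\le2\ee^{-\gamma t}/a$. The result is~\eqref{e:decay}, with $C\coloneqq V_0(1+4\ee^{2/L}/a^2)$.
\end{proof}

\subsection{The main theorem}
It remains to see that, for large $n$, the hypothesis of Proposition~\ref{p:small} is satisfied on any prescribed time interval.

\begin{theorem}\label{t:main}
Assume $(f1)$, $(f3)$, $(T1)$, $(T3)$, and $0<\varsigma^2d<2$. Let $\widehat X_0\in L^2$ satisfy $\mathbb P(\|\widehat X_0\|<r)>0$ for all $r>0$, and for each $n$ let $(X^n,\Lambda^n)$ be a solution to~\eqref{e:system}. Let $C$ and $\gamma$ be as in Proposition~\ref{p:small}. Then for all $\eps,T>0$ there is $\bar n\in\N$ such that
\begin{equation}\label{e:main}
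\E(\|X^n_t\|^2)\le C\ee^{-\gamma t}+\frac\eps2\qquad\text{for every }t\in[0,T]\text{ and }n\ge\bar n .
\end{equation}
In particular, \eqref{e:goal} holds for any $T_\eps>0$ with $C\ee^{-\gamma T_\eps}\le\eps/2$.
\end{theorem}

\begin{proof}
Set $\delta\coloneqq\min\{1,a\sqrt\eps/2\}$ and $\ell(r)\coloneqq\ee^{-q(K,r)T}\,\E(\phi_r(\widehat X_0))$. The assumption on $\widehat X_0$ gives $\ell(r)\in(0,1)$ for all $r>0$. By $(f3)$ there is $\bar n$ such that $\|f_n\|<\delta$ on $E_{\ell,R}$ for every $n\ge\bar n$.

Fix $n\ge\bar n$ and let $\rho_t=\Law(X^n_t)$. Suppose that $\|f_n(\rho_t)\|\ge\delta$ for some $t\in[0,T]$. By continuity there is a first such time $\tau\ge0$. Then~\eqref{e:trap} shows that $\rho_\tau\in E_{\ell,R}$, whence $\|f_n(\rho_\tau)\|<\delta$, a contradiction. Proposition~\ref{p:small} therefore applies with $\tau=T$, and~\eqref{e:decay} gives~\eqref{e:main}. For the last assertion take $t=T=T_\eps$.
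\end{proof}

\begin{remark}\label{r:translation}
Suppose that the target is a point $x^*$, so that $f_n\to x^*$ in $(f3)$ and all balls are centered at $x^*$. The form of~\eqref{e:system} and conditions $(f1)$, $(T1)$, $(T3)$ are invariant under translations. Theorem~\ref{t:main} then applies to $X^n-x^*$.
\end{remark}

\section{Application to the Gibbs barycenter}

Nothing in this section is needed for Theorem~\ref{t:main}. We check its hypotheses for the classical choice
\begin{equation}\label{e:gibbs}
f_n(\mu)\coloneqq\frac{\int x\,\ee^{-n\cE(x)}\,\de\mu(x)}{\int\ee^{-n\cE(x)}\,\de\mu(x)}\,,
\end{equation}
and use this example to show that the noise cannot be switched off. The next proposition is a variant of the results of~\cite[Section~5]{ABMS}, and its second half is the Laplace principle in the quantitative form of~\cite{FKR}.

\begin{proposition}\label{p:gibbs}
Let $\cE\colon\R^d\to[0,+\infty)$ be continuous, with $\cE(0)=0$ and $\inf_{\|x\|\ge r}\cE(x)>0$ for all $r>0$. Suppose that $\ee^{-n\cE(x)}$ and $x\,\ee^{-n\cE(x)}$ are Lipschitz functions of $x$ for each $n$. Then~\eqref{e:gibbs} satisfies $(f1)$ and $(f3)$.
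\end{proposition}

\begin{proof}
The numerator and the denominator in~\eqref{e:gibbs} are $W_1$-Lipschitz. If $m_1(\mu)\le R$, the former has norm at most $R$, and the latter is at least $\frac12\min_{\|x\|\le2R}\ee^{-n\cE(x)}$ by Markov's inequality. This gives $(f1)$.

Given $r>0$, let $\eta\coloneqq\inf_{\|x\|\ge r}\cE(x)$ and choose $s>0$ with $\cE\le\eta/2$ on $B_s$. Splitting the numerator at $\|x\|=r$, we find $\|f_n\|\le r+R\,\ee^{-n\eta/2}/\ell(s)$ on $E_{\ell,R}$. Letting $n\to\infty$ and then $r\to0$ gives $(f3)$.
\end{proof}

\begin{remark}
The condition $\varsigma>0$, which is also used in the proof of~\cite[Lemma~4.3]{ABMS}, is necessary. Take $\varsigma=0$, the maps~\eqref{e:gibbs} with $\cE(x)=\|x\|^2$, $\cT_\Psi(x,\lambda)=\frac12-\lambda$, and $\widehat\Lambda_0=\frac12$. Let $\widehat X_0$ equal $0$ or a unit vector $\xi$, each with probability $\frac12$. All the other hypotheses of~\cite{ABMS} hold; in particular $\|f_n(\mu)\|\le m_1(\mu)$, because the weight decreases with $\|x\|$. Now $\Lambda_t\equiv\frac12$, so $X_t=\ee^{-t}\widehat X_0+z_t$, where $z$ is deterministic, $z_0=0$, and $z'_t=w_t-z_t$. For $y_t\coloneqq z_t\cdot\xi$ we have $f_n(\rho_t)\cdot\xi\ge y_t$ and $\E(X_t)\cdot\xi=y_t+\ee^{-t}/2$, whence $y'_t\ge\ee^{-t}/4$. Thus $y_t+\ee^{-t}\ge\frac14$, and $\E(\|X^n_t\|^2)\ge\frac1{32}$ for all $t$ and $n$.
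\end{remark}

\end{document}
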